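# Implicit bias of randomized forward mode gradient descent for wide networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized forward mode gradient (RFG) is an unbiased gradient estimator, so with a small learning rate one expects it to select the same solution as gradient descent. We show that this fails for two-layer models of width $N$ initialized at the feature learning scale. For Gaussian directions and learning rates $N^{-1}\ll\eta\ll N^{-1/2}$, RFG-based descent fits the data in $\Theta(\log(\eta N)/(\eta^2N))=o(N)$ iterations. Its own noise overwrites the initial weights, and the predictor converges to a deterministic limit that depends on neither the learning rate nor the size of the initialization. We identify this limit through a Volterra equation. For matrix factorization it is the solution of least Frobenius norm. For ReLU networks it differs from the neural tangent kernel interpolant, yet it cannot learn a single neuron from polynomially many samples. No step-size rule or momentum changes the normalized tangent kernel in $o(N)$ iterations, and this order is sharp.

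## 1. Introduction

Models used in machine learning often have far more parameters than data. Their losses have many global minimizers, and the optimization algorithm decides which one is returned. Replacing backpropagation by a cheaper gradient estimator may therefore change the trained model as well as the cost of training.

Forward mode automatic differentiation (AD) provides one such estimator. A directional derivative along a random vector $z$ requires no tape, and multiplying it by $z$ gives the forward gradient of Baydin et al. [2]. Shukla and Shin [15] study this estimator for general distributions under the name RFG. For quadratics in $d$ variables with a unique minimizer, they prove a convergence rate that is slower by the factor $d+\kappa_4-1$, where $\kappa_4$ is the kurtosis. They also observe that every draw of the RFG is a descent direction.

The present work asks which minimizer is selected when there are many. The descent identity of [15] is our starting point. It says that the variance added to each weight in one step is the learning rate times the first-order decrease of the loss. A unit decrease of the loss thus leaves behind noise of squared norm about $\eta d$. This can be much larger than the initial weights even as $\eta\to0$.

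For two-layer models, where $d$ is proportional to the width $N$, we obtain three results.

- In $o(N)$ iterations the tangent kernel stays proportional to that of a random network, for every choice of step sizes and momentum (Theorem 4.1).
- If $N^{-1}\ll\eta\ll N^{-1/2}$, the data are nevertheless fitted in $o(N)$ iterations. Theorem 4.4, the main result, gives the asymptotic number of iterations and the limiting predictor.
- For smooth units, $\eta=c/N$ with a small constant $c$ reproduces gradient flow in $O(N)$ iterations (Proposition 4.2).

For these models, the factor $d$ is therefore the cost of learning features. Fitting the data is much cheaper.

**Related work.** Random direction methods can converge at a rate governed by the effective rank of the Hessian rather than by $d$ [13], and their mean-square stability is studied in [16]. Zhang et al. [19] show that two-point methods prefer flat minima. That effect comes from the finite difference step, which forward mode AD does not have. Diffusion of the weights under perturbation learning has been analyzed for linear networks in [10, 20], and HaoChen et al. [9] show that added spherical noise does not recover sparse solutions. To our knowledge, the predictor selected by forward gradients from a feature learning initialization has not been determined before.

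Under gradient descent, the size of the initialization separates the kernel regime [5, 11] from the feature learning regime [14]; see also [18]. Langevin training can behave like a kernel method although the weights move [4], and a two-time kernel for it was derived by methods of statistical physics in [1]. These are the closest antecedents of our limit. They assume a kernel scaling and a prescribed temperature. Here the initialization is at the feature learning scale, and the algorithm generates the noise that takes it out of that regime. Theorem 4.1 is a version of the known fact that few Gaussian vectors have only Gaussian-looking linear combinations [3].

Section 2 fixes the setting, and section 3 describes the accumulated noise. Section 4 contains the analysis for wide models, and section 5 applies it to matrix factorization and ReLU networks. The longer proofs are in the appendices.

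## 2. Preliminaries on forward gradients and two-layer models

### 2.1. RFG-based gradient descent

For $f:\mathbb R^d\to\mathbb R$, RFG-based gradient descent (GD) is the iteration

$$
x^{(k+1)}=x^{(k)}+c_kz_k,\qquad c_k=-\eta\,z_k^\top g_k,\qquad g_k=\nabla f(x^{(k)}). \tag{2.1}
$$

Unless stated otherwise, the $z_k\sim\mathcal N(0,I)$ and $x^{(0)}\sim\mathcal N(0,s_0I)$ are independent. We define the accumulated variance and its normalized square root by

$$
s_k=s_0+\sum_{l<k}c_l^2,\qquad t_k=\sqrt{s_k/\eta}.
$$

In this notation, the descent identity reads $s_{k+1}-s_k=-\eta\,g_k^\top(x^{(k+1)}-x^{(k)})$.

### 2.2. Two-layer models

Let $x=(x_1,\dots,x_N)$ with $x_j\in\mathbb R^q$, so that $d=qN$. The output at an input $\xi$ and the loss on the data $(\xi_i,y_i)_{i\le n}$ are

$$
u_\xi(x)=\sum_{j=1}^N\phi_\xi(x_j),\qquad f(x)=\frac12\sum_{i=1}^n\big(u_{\xi_i}(x)-y_i\big)^2 .
$$

We write $r_k=(u_{\xi_i}(x^{(k)})-y_i)_{i\le n}$ for the residual. The data and $q$ are fixed as $N\to\infty$, and $s_0=\alpha/N$ for a fixed $\alpha>0$. This is the mean-field scaling, in which gradient flow learns features.

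**Assumption 2.1.** Each $\phi_\xi$ is locally Lipschitz and satisfies $\phi_\xi(cv)=c^2\phi_\xi(v)$ for $c>0$. It is $C^1$ outside a closed cone of measure zero, and $\mathbb E\phi_\xi(G)=0$ for $G\sim\mathcal N(0,I_q)$.

The main examples are the ReLU unit $\phi_\xi(a,b)=a\,(b^\top\xi)_+$ and the bilinear unit $\phi_A(a,b)=a^\top Ab$. We set $\nabla\phi_\xi=0$ on the exceptional cone, so that $\|\nabla\phi_\xi(v)\|\le C\|v\|$ everywhere. Constants denoted by $C$ never depend on $N$ or $\eta$.

### 2.3. Kernels

The tangent kernel at $x$ is $\nabla u_\xi(x)^\top\nabla u_{\xi'}(x)$. For jointly Gaussian $G,G'\sim\mathcal N(0,I_q)$ with $\mathbb E[G'G^\top]=\rho I$, let

$$
\Gamma_\rho(\xi,\xi')=\mathbb E\big[\nabla\phi_\xi(G)^\top\nabla\phi_{\xi'}(G')\big]=\sum_{m\ge0}\rho^m\,\Gamma^{(m)}(\xi,\xi').
$$

Here $\Gamma^{(m)}(\xi,\xi')$ is the inner product of the degree $m$ Hermite components of the two gradients. Each $\Gamma^{(m)}$ is a positive semidefinite kernel, and $\sum_m|\Gamma^{(m)}(\xi,\xi')|<\infty$ by the Cauchy–Schwarz inequality. Hence $\Gamma_\rho$ is continuous in $\rho\in[-1,1]$. The neural tangent kernel (NTK) is $K=\Gamma_1$.

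A kernel without arguments denotes its $n\times n$ matrix on the training inputs, and $\Gamma_\rho(\xi,\cdot)$ denotes the row $(\Gamma_\rho(\xi,\xi_i))_{i\le n}$.

**Assumption 2.2.** The matrix $K$ is positive definite and $y\neq0$.

## 3. The noise accumulated by the RFG

### 3.1. A Brownian representation

The coefficient $c_k$ depends on $z_k$, so the iterates are not a random walk. The next result isolates this dependence for an arbitrary objective.

**Theorem 3.1.** *The iteration (2.1) can be realized together with a filtration $(\mathcal F_k)$ to which $(x^{(k)},s_k)$ is adapted, a standard Brownian motion $B$ in $\mathbb R^d$, and $\mathcal F_{k+1}$-measurable standard normal variables $\zeta_k,\zeta_k'$ that are independent of each other and of $\mathcal F_k$, so that $c_k=-\eta\|g_k\|\zeta_k$ and*

$$
x^{(k)}=B(s_k)-\eta\sum_{l<k}\zeta_l^2g_l+M_k,\qquad M_k=\eta\sum_{l<k}\zeta_l\zeta_l'g_l. \tag{3.1}
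$$

*Moreover,*

$$
\|x^{(k)}-B(s_k)\|^2\le s_k\sum_{l<k}(\zeta_l-\zeta_l')^2. \tag{3.2}
$$

*Proof.* Take $B$ and an independent i.i.d. standard normal sequence $(\zeta_k)$, and put $x^{(0)}=B(s_0)$. Let $\mathcal F_k$ be generated by the first $k$ steps and by $B$ up to time $s_k$. Given $x^{(k)}$, define $e_k=g_k/\|g_k\|$, $c_k=-\eta\|g_k\|\zeta_k$, and

$$
z_k'=\frac{B(s_k+c_k^2)-B(s_k)}{c_k},\qquad \zeta_k'=e_k^\top z_k',\qquad z_k=z_k'+(\zeta_k-\zeta_k')e_k .
$$

If $g_k=0$, use a fixed unit vector $e_k$ and a fresh Gaussian vector $z_k'$.

By the strong Markov property, $z_k'$ is standard Gaussian and independent of $(\mathcal F_k,\zeta_k)$. Thus $z_k$ is standard Gaussian, independent of $\mathcal F_k$, and satisfies $z_k^\top g_k=\|g_k\|\zeta_k$. The update

$$
c_kz_k=B(s_{k+1})-B(s_k)+c_k(\zeta_k-\zeta_k')e_k
$$

is therefore that of (2.1). Summation gives (3.1), and the Cauchy–Schwarz inequality gives (3.2). ∎

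### 3.2. Quadratic functions

For comparison, we record what happens when the model is linear. The mean size of the diffusion in this setting is studied in [20].

**Proposition 3.2.** *Let $f(x)=\frac12\|Ax-y\|^2$, fix $x^{(0)}$, and let $x^\dagger$ be the nearest minimizer. Let $\lambda_i$ be the positive eigenvalues of $A^\top A$, and let $a_i$ be the coordinates of $x^{(0)}-x^\dagger$ along corresponding orthonormal eigenvectors. Suppose that all $\eta\lambda_i<1$ and that*

$$
\omega=\sum_i\omega_i<1,\qquad\text{where}\quad \omega_i=\frac{\eta\lambda_i}{2(1-\eta\lambda_i)}.
$$

*Then $x^{(k)}$ converges almost surely. Given $S=\sum_kc_k^2$, the limit has law $\mathcal N(x^\dagger,S\,\Pi)$, where $\Pi$ is the orthogonal projection onto $\ker A$. Furthermore, $\mathbb ES=\sum_i\omega_ia_i^2/(1-\omega)$.*

*Proof.* Let $v_{k,i}$ be the second moment of the $i$th coordinate of $x^{(k)}-x^\dagger$. The Gaussian fourth moments give

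$$
v_{k+1,i}=\big(1-2\eta\lambda_i(1-\eta\lambda_i)\big)v_{k,i}+\mathbb Ec_k^2,\qquad \mathbb Ec_k^2=\eta^2\sum_i\lambda_i^2v_{k,i}.
$$

So $\sum_i\omega_iv_{k,i}$ decreases by $(1-\omega)\mathbb Ec_k^2$ at step $k$. This yields $\sum_kv_{k,i}<\infty$, the almost sure convergence of these coordinates to zero, and the formula for $\mathbb ES$. The $c_k$ are functions of the vectors $(I-\Pi)z_l$, which are independent of the vectors $\Pi z_l$. Conditionally on the former, $\sum_kc_k\Pi z_k$ is a convergent Gaussian series with covariance $S\,\Pi$. ∎

In a linear model, then, the noise has mean zero and its variance in any fixed direction vanishes with $\eta$. In a two-layer model the noise also changes the Jacobian, and its effect survives as $\eta\to0$.

## 4. Convergence analysis for wide two-layer models

Assumptions 2.1 and 2.2 are in force throughout this section.

### 4.1. The number of iterations needed to change the kernel

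Let $Z$ be the $d\times(k+1)$ matrix with columns $x^{(0)}/\sqrt{s_0},z_0,\dots,z_{k-1}$.

**Theorem 4.1.** *Fix finitely many inputs and $\varepsilon>0$. There are $c,\delta>0$ such that, for large $N$ and $k\le cN$, the following holds with probability at least $1-e^{-cN}$. For all of these inputs $\xi,\xi'$, all unit vectors $\theta,\theta'\in\mathbb R^{k+1}$, and all $\|v\|\le\delta\sqrt N$,*

$$
\big|\nabla u_\xi(Z\theta)^\top\nabla u_{\xi'}(Z\theta')-N\,\Gamma_{\theta^\top\theta'}(\xi,\xi')\big|\le\varepsilon N, \tag{4.1}
$$

$$
\|\nabla u_\xi(Z\theta+v)-\nabla u_\xi(Z\theta)\|\le\varepsilon\sqrt N. \tag{4.2}
$$

*Proof.* See Appendix A. ∎

The first $k$ iterates of RFG-based GD and of the RFG-based heavy ball method lie in the range of $Z$, however the step sizes and momenta are chosen. By homogeneity and (4.1) with $\theta=\theta'$, their tangent kernels are close to multiples of $K$, whatever the labels are.

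In the other direction, a standard stochastic approximation estimate shows that $O(N)$ iterations suffice to follow gradient flow.

**Proposition 4.2.** *Suppose that the $\nabla\phi_{\xi_i}$ are Lipschitz and that $z$ has i.i.d. centered components with variance one and kurtosis $\kappa_4$. Fix $R,\tau>0$, let $\|x^{(0)}\|\le R$, and let $\bar x$ be the gradient flow from $x^{(0)}$. Then, for $0<\delta\le1$,*

$$
\mathbb P\Big(\max_{k\le\tau/\eta}\|x^{(k)}-\bar x(k\eta)\|\ge\delta\Big)\le\frac{C\eta\,(d+\kappa_4-1)}{\delta^2}.
$$

*Proof.* We may assume $\eta\le1$. On a ball of fixed radius, $f$ and $\nabla f$ are bounded and Lipschitz uniformly in $N$. The flow moves at most $\sqrt{\tau f(x^{(0)})}$ by time $\tau$.

Stop the iteration when its distance from the flow first reaches $\delta$. The stopped martingale $\eta\sum_l(z_lz_l^\top-I)g_l$ has second moment at most $C\eta(d+\kappa_4-2)$. By Gronwall's inequality, the distance is at most $C$ times the sum of $\eta$ and the maximal norm of this martingale. The inequalities of Doob and Chebyshev finish the proof. ∎

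### 4.2. The limit for $N^{-1}\ll\eta\ll N^{-1/2}$

The limit is parametrized by $t_k$ rather than by the iteration count. Consider

$$
U_\xi(t)=-2t\int_0^t\Gamma_{t'/t}(\xi,\cdot)\,w(r(t'))\,dt', \tag{4.3}
$$

where

$$
r(t)=\big(U_{\xi_i}(t)-y_i\big)_{i\le n},\qquad w(r)=\frac{r}{r^\top Kr}.
$$

On the training inputs this is a closed equation for $r$. Its solution then determines $U_\xi$ for every $\xi$. Neither $\eta$ nor $\alpha$ appears in it.

**Proposition 4.3.** *Equation (4.3) has a unique maximal continuous solution with $r\ne0$. Its interval of existence $[0,t^*)$ is bounded, and $\inf_{t<t^*}\|r(t)\|=0$. There is a bounded sequence $\beta_m\in\mathbb R^n$ such that, along every sequence of times with $r(t)\to0$, we have $t\to t^*$ and*

$$
U_\xi(t)\to U^*_\xi:=\sum_{m\ge0}\Gamma^{(m)}(\xi,\cdot)\,\beta_m. \tag{4.4}
$$

*In particular, $U^*_{\xi_i}=y_i$ for all $i$.*

*Proof.* See Appendix B. ∎

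For a tolerance $0<\varepsilon<\|y\|$, let $k_\varepsilon=\min\{k:\|r_k\|\le\varepsilon\}$.

**Theorem 4.4.** *Let $N\to\infty$ with $\eta N\to\infty$ and $\eta^2N\to0$. Fix $\varepsilon$ and an input $\xi$. With probability tending to one, $k_\varepsilon<\infty$ and $t_{k_\varepsilon}<t^*$. Moreover, in probability,*

$$
k_\varepsilon\cdot\frac{\eta^2N\;y^\top Ky}{\log(\eta N)}\to1,\qquad \max_{k\le k_\varepsilon}\big|u_\xi(x^{(k)})-U_\xi(t_k)\big|\to0. \tag{4.5}
$$

*Consequently, for every $\delta>0$ and every sufficiently small fixed $\varepsilon$,*

$$
\mathbb P\Big(\big|u_\xi(x^{(k_\varepsilon)})-U^*_\xi\big|+|t_{k_\varepsilon}-t^*|\le\delta\Big)\to1. \tag{4.6}
$$

*Proof.* See Appendix C. ∎

**Remark 4.5.** The ratio $k_\varepsilon/N$ has order $\log(\eta N)/(\eta N)^2$ and tends to zero. If $\eta^2N\to0$ slowly, the number of iterations is only slightly larger than $\log N$. Also $\eta k_\varepsilon\to0$, so gradient descent with the same learning rate has barely moved by the time RFG-based GD has finished.

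**Remark 4.6.** This is not lazy training in the sense of [5]. Since $s_{k_\varepsilon}/s_0$ has order $\eta N$, the final weights are much larger than the initial ones. The ratio $t'/t$ in (4.3) is the correlation between earlier and later weights. It accounts for the way later noise blurs what was learned earlier, and it is the reason why the coefficients in (4.4) depend on $m$. The NTK interpolant would have $\beta_m=K^{-1}y$ for all $m$.

## 5. Examples

### 5.1. Matrix factorization

For $\phi_A(a,b)=a^\top Ab$, collect the vectors $a_j$ and $b_j$ as the columns of $W_1$ and $W_2$. Then $u_A=\langle A,W_1W_2^\top\rangle$ and $\Gamma_\rho(A,A')=2\rho\langle A,A'\rangle$. Here the result extends to other directions, including the Bernoulli distribution recommended in [15].

**Theorem 5.1.** *Let $A_1,\dots,A_n$ be linearly independent and $y\neq0$. Let the components of $z$ be i.i.d. from any fixed centered sub-Gaussian distribution of variance one. Then Theorem 4.4 holds with $(t^*)^2=\|y\|^2/2$ and $U^*_A=\langle A,X^\dagger\rangle$, where $X^\dagger$ has the least Frobenius norm among the solutions of $\langle A_i,X\rangle=y_i$, $i\le n$.*

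*Proof.* See Appendix D. ∎

The preference of gradient descent for low rank [8] is thus lost, however small $\alpha$ is, and minimizing the kurtosis does not restore it.

To see the difference explicitly, take $n=1$, $A_1=\operatorname{diag}(2,1)$ and $y=1$. Gradient flow is $\dot W_1=-rA_1W_2$, $\dot W_2=-rA_1W_1$. It is linear in the variable $\vartheta$ defined by $\dot\vartheta=-r$ and $\vartheta(0)=0$. As $N\to\infty$, the Gram matrix of the initial rows tends to $\alpha I$, so

$$
W_1W_2^\top=\alpha\sinh(2\vartheta A_1),\qquad W_1W_1^\top=W_2W_2^\top=\alpha\cosh(2\vartheta A_1).
$$

The flow converges to the root of $2\alpha\sinh4\vartheta+\alpha\sinh2\vartheta=1$. As $\alpha\to0$, the product tends to the rank-one matrix $\operatorname{diag}(1/2,0)$. Theorem 5.1 gives $\operatorname{diag}(2/5,1/5)$ instead.

By Proposition 4.2, RFG-based GD with $\eta=c/N$ and small $c$ approximates the gradient flow answer in $O(N)$ iterations. The threshold $\eta\asymp1/N$ is therefore sharp. So is the order $N$ in Theorem 4.1. Indeed, along the flow the tangent kernel takes the values $2\alpha\cosh4\vartheta$ and $2\alpha\cosh2\vartheta$ at $A=A'=\operatorname{diag}(1,0)$ and $A=A'=\operatorname{diag}(0,1)$, whereas $K$ takes equal values there.

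### 5.2. ReLU networks

Let $\phi_\xi(a,b)=a(b^\top\xi)_+$ with inputs on the unit sphere of $\mathbb R^p$. The variables $b^\top\xi$ and $b'^\top\xi'$ in the definition of $\Gamma_\rho$ have correlation $\rho\,\xi^\top\xi'$. The usual arc-cosine formulas give

$$
\Gamma_\rho(\xi,\xi')=\chi(\rho\,\xi^\top\xi'),\qquad \chi(c)=\frac{\sqrt{1-c^2}+2c(\pi-\arccos c)}{2\pi}=\sum_{m\ge0}\chi_mc^m,
$$

with $\chi_m\ge0$, $\sum_m\chi_m=1$ and $\chi_0=1/(2\pi)$. The matrix $K$ is positive definite when no two training inputs are parallel [6, Theorem 3.1].

The limit differs from the NTK interpolant already for one sample with $y>0$. In that case $r<0$ on $[0,t^*)$, and Appendix B gives

$$
\beta_m=2t^*\int_0^{t^*}\frac{(t/t^*)^m}{|r(t)|}\,dt.
$$

This is strictly decreasing in $m$, so $y=\sum_m\chi_m\beta_m<\beta_0$. At an input orthogonal to the sample, $U^*_\xi=\beta_0/(2\pi)$ exceeds the NTK prediction $y/(2\pi)$.

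The limit nevertheless obeys the dimension lower bound known for kernel methods [7, 12]. Let $\mathcal H_m$ be the space of spherical harmonics of degree $m$. Let $F_v(\xi)=(v^\top\xi)_+$ for a unit vector $v$, and let $E_m$ be the squared $L^2$ norm of its projection onto $\mathcal H_m$.

**Corollary 5.2.** *Fix $n$ pairwise nonparallel unit inputs. Let $v$ be uniform on the sphere and $y_i=F_v(\xi_i)$, and put $U^*=0$ if $y=0$. Then*

$$
\mathbb E_v\|U^*-F_v\|_{L^2}^2\ge\sum_{m\ge0}E_m\Big(1-\frac{n}{\dim\mathcal H_m}\Big)_+ .
$$

*Proof.* By (4.4), $U^*_\xi=\sum_ih_i(\xi^\top\xi_i)$ for continuous functions $h_i$. Its projection onto $\mathcal H_m$ lies in the span of the zonal harmonics with poles $\xi_1,\dots,\xi_n$. This span has dimension at most $n$ and does not depend on $v$. By the addition theorem, the projection of $F_v$ onto $\mathcal H_m$ has second moment operator $(E_m/\dim\mathcal H_m)I$. Its expected squared distance from the span is therefore at least the $m$th term of the sum. ∎

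As $p\to\infty$, $\dim\mathcal H_m\sim p^m/m!$. For each even $m$, the ratio $E_m/\|F_v\|_{L^2}^2$ has a positive limit, determined by the corresponding Hermite coefficient of the ReLU [7]. Hence no sample size polynomial in $p$ makes the relative error of $U^*$ tend to zero.

## 6. Summary

We determined the solution that RFG-based GD selects in wide two-layer models when $N^{-1}\ll\eta\ll N^{-1/2}$. The data are fitted in far fewer than $N$ iterations, and the predictor is the kernel expansion (4.4). Changing the normalized tangent kernel requires order $N$ iterations. For smooth units, that many suffice to follow gradient flow.

Our limit sends the width to infinity with the data fixed. Non-Gaussian directions are covered by the limit theorem only for matrix factorization, and Proposition 4.2 does not include the ReLU. We have not identified the limits at $\eta\asymp N^{-1}$ or $\eta\asymp N^{-1/2}$. Deeper networks and coordinatewise methods such as Adam also remain open.

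## Appendix A. Proof of Theorem 4.1

For $\phi=\phi_\xi$ and $\Lambda>0$, let

$$
\psi_\Lambda(v)=\sup_{v'\in\mathbb R^q}\Big(\|\nabla\phi(v')-\nabla\phi(v)\|^2-\Lambda\|v'-v\|^2\Big).
$$

Since $\nabla\phi$ has linear growth, $0\le\psi_\Lambda(v)\le C\|v\|^2$ for all large $\Lambda$. Also $\psi_\Lambda(v)\to0$ as $\Lambda\to\infty$ wherever $\nabla\phi$ is continuous. By dominated convergence, we can fix $\Lambda$ so that $\mathbb E\psi_\Lambda(G)\le\varepsilon^2$ for each of the inputs.

Take a $\delta$-net of the unit sphere in $\mathbb R^{k+1}$ with at most $(3/\delta)^{k+1}$ points. For fixed $\theta,\theta'$ in the net, the pairs $((Z\theta)_j,(Z\theta')_j)$ are i.i.d. Gaussian with correlation $\theta^\top\theta'$. By Bernstein's inequality for subexponential variables [17, Theorem 2.8.1], both (4.1) and

$$
\sum_j\psi_\Lambda((Z\theta)_j)\le2\varepsilon^2N
$$

hold except with probability $Ce^{-c_1N}$. The constant $c_1>0$ does not depend on the pair or on $\delta$. For $k\le cN$ with $c$ small in terms of $c_1$ and $\delta$, a union bound covers the whole net. In addition, $\|Z\|\le C_1\sqrt N$ except with exponentially small probability [17, Theorem 4.4.5].

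Now let $\theta$ be any unit vector, $\theta_0$ a nearest net point, and $\|v\|\le\delta\sqrt N$. Applying the definition of $\psi_\Lambda$ to each unit gives

$$
\|\nabla u_\xi(Z\theta+v)-\nabla u_\xi(Z\theta_0)\|^2\le2\varepsilon^2N+\Lambda(C_1+1)^2\delta^2N\le3\varepsilon^2N
$$

when $\delta$ is small. This proves (4.2) with $C\varepsilon$ in place of $\varepsilon$. Since $\|\nabla u_\xi(Z\theta)\|\le C\sqrt N$ and $\Gamma_\rho$ is uniformly continuous in $\rho$, it also extends (4.1) from the net to the sphere with error $C\varepsilon N$. Rescaling $\varepsilon$ and decreasing $c$ completes the proof. ∎

## Appendix B. Proof of Proposition 4.3

**Existence.** The kernel $t\,\Gamma_{t'/t}$ is continuous on $\{0\le t'\le t\}$. The map $w$ is bounded and Lipschitz outside any neighborhood of zero. Truncating $w$ near zero and using Picard iteration gives a unique maximal solution with $r\neq0$. It also shows that $\inf\|r\|=0$ if $t^*<\infty$.

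**The interval is bounded.** Abbreviate $w(r(t))$ to $w$, and define

$$
V_m(t)=\int_0^t(t'/t)^m\,w\,dt',\qquad \mathcal E(t)=\sum_mV_m^\top\Gamma^{(m)}V_m .
$$

Then $V_m'=w-mV_m/t$ and $r+y=-2t\sum_m\Gamma^{(m)}V_m$. Since $\Gamma^{(m)}$ is positive semidefinite,

$$
(V_m^\top\Gamma^{(m)}V_m)'\le2w^\top\Gamma^{(m)}V_m.
$$

Fix $\underline t\in(0,t^*)$, integrate from $\underline t$, and sum over $m$. The series converge uniformly on compact subintervals. Using $w^\top r\ge1/\|K\|$, we obtain

$$
\mathcal E(t)+\frac{\log(t/\underline t)}{\|K\|}\le\mathcal E(\underline t)+\Big|\int_{\underline t}^t\frac{y^\top w}{t'}\,dt'\Big|. \tag{B.1}
$$

Choose $L$ so that $K_L=\sum_{m\le L}\Gamma^{(m)}$ is positive definite, and write $y=K_Lb$. For $m\le L$,

$$
\frac wt=\Big(\frac{V_m}{t}\Big)'+\frac{(m+1)V_m}{t^2},\qquad |b^\top\Gamma^{(m)}V_m|\le C\sqrt{\mathcal E}.
$$

The last term of (B.1) is therefore at most $C\sup_{[\underline t,t]}\sqrt{\mathcal E}$, with $C$ independent of $t$. It follows first that $\mathcal E$ is bounded on $[\underline t,t^*)$, and then that $t^*<\infty$.

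**The limit.** Since $\mathcal E$ is bounded, so is each $\Gamma^{(m)}V_m$. Multiply the identity

$$
V_0(t)-V_0(\underline t)=V_m(t)-V_m(\underline t)+m\int_{\underline t}^t\frac{V_m}{t'}\,dt'
$$

by $\Gamma^{(m)}$ and sum over $m\le L$. This shows that $K_LV_0$, and hence $V_0$, is bounded on $[0,t^*)$.

Integration by parts gives $V_m=V_0-Y_m$, where $Y_0=0$ and

$$
Y_m(t)=m\,t^{-m}\int_0^t(t')^{m-1}V_0(t')\,dt',\qquad m\ge1.
$$

Each $Y_m$ extends continuously to $t^*$ and is bounded by $\sup\|V_0\|$. Thus, in

$$
U_\xi(t)=-2t\Big(K(\xi,\cdot)V_0(t)-\sum_m\Gamma^{(m)}(\xi,\cdot)Y_m(t)\Big), \tag{B.2}
$$

the series has a limit as $t\to t^*$, by dominated convergence.

If $r(t)\to0$ along a sequence, then $t\to t^*$, because $r$ is continuous and nonzero on $[0,t^*)$. On the training inputs, (B.2) and the invertibility of $K$ show that $V_0(t)$ tends to a limit $V_0^*$ that does not depend on the sequence. This proves (4.4) with $\beta_m=-2t^*(V_0^*-Y_m(t^*))$. ∎

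## Appendix C. Proof of Theorem 4.4

Put $\nu=\eta N\to\infty$ and $\gamma=\eta^2N\to0$, and use the realization of Theorem 3.1. Let $Q_k=\|g_k\|^2/(Ns_k)$ and $\Delta_k=t_{k+1}-t_k$. Then

$$
Ns_k=\nu t_k^2,\qquad t_0^2=\alpha/\nu,\qquad t_{k+1}^2=t_k^2(1+\gamma Q_k\zeta_k^2). \tag{C.1}
$$

By Proposition 4.3 there is a first time $T<t^*$ with $\|r(T)\|=\varepsilon/2$. Fix $T'\in(T,t^*)$ and set

$$
R=1+\max_{[0,T']}\|r\|,\qquad Q_-=\tfrac12\lambda_{\min}(K)\varepsilon^2,\qquad Q_+=2\|K\|R^2,\qquad \bar k=\Big\lceil\frac{2\log\nu}{\gamma Q_-}\Big\rceil .
$$

Let $k^*$ be the first index at which one of the following holds:

$$
\|r_k\|\le\varepsilon,\qquad \|r_k\|\ge R,\qquad t_k\ge T,\qquad Q_k\notin[Q_-,Q_+],\qquad k=\bar k.
$$

This is a bounded stopping time. All $o_{\mathbb P}$ and $O_{\mathbb P}$ terms below are uniform in the indicated indices.

**Step 1: kernels along the path.** Since $\gamma N=\nu^2$, we have $\bar k=o(N)$. Theorem 4.1 therefore applies to the first $\bar k$ directions with any fixed accuracy. We have $x^{(k)}=\sqrt{s_k}\,Z\theta_k$ for the unit vector

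$$
\theta_k=s_k^{-1/2}(\sqrt{s_0},c_0,\dots,c_{k-1},0,\dots,0),
$$

and $\theta_k^\top\theta_l=t_l/t_k$ for $l\le k$. Since $g_l=\sum_ir_{l,i}\nabla u_{\xi_i}(x^{(l)})$, estimate (4.1) gives, for $l\le k\le\bar k$,

$$
\nabla u_\xi(x^{(k)})^\top g_l=\nu t_kt_l\big(\Gamma_{t_l/t_k}(\xi,\cdot)+o_{\mathbb P}(1)\big)r_l,\qquad Q_l=r_l^\top\big(K+o_{\mathbb P}(1)\big)r_l. \tag{C.2}
$$

It also gives $\|\nabla u_\xi(x^{(k)})\|\le C\sqrt\nu\,t_k$ for all $k\le\bar k$, with probability tending to one.

**Step 2: the sequence $t_k$.** For $v\ge0$ we have $v/2-v^2/8\le\sqrt{1+v}-1\le v/2$. So, on $\{l<k^*\}$ and for small $\gamma$, (C.1) yields

$$
\mathbb E[\Delta_l\mid\mathcal F_l]\ge\tfrac14\gamma Q_-t_l,\qquad \mathbb E[\Delta_l^2/t_l\mid\mathcal F_l]\le C\gamma^2t_l .
$$

Let $X=\sum_{l<k^*}\Delta_l^2/t_l$, which is integrable. The last display shows that $\mathbb EX\le C\gamma\,\mathbb Et_{k^*}$. Since $t_l<T$ for $l<k^*$, we have $\max_{l<k^*}\Delta_l\le\sqrt{TX}$, and so $t_{k^*}\le T+\sqrt{TX}\le2T+X$. Hence

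$$
\mathbb EX=O(\gamma),\qquad \max_{l<k^*}\Delta_l=o_{\mathbb P}(1),\qquad t_{k^*}\le T+o_{\mathbb P}(1),\qquad \mathbb Es_{k^*}=O(\eta). \tag{C.3}
$$

Next take logarithms in (C.1). Use $|\log(1+v)-v|\le v^2/2$, and apply Doob's inequality to the stopped martingale $\sum_lQ_l(\zeta_l^2-1)$. For $k\le k^*$ this gives

$$
\log\frac{t_k^2}{t_0^2}-\gamma\sum_{l<k}Q_l=O_{\mathbb P}\big(\gamma\sqrt{\bar k}+\gamma^2\bar k\big)=o_{\mathbb P}(\log\nu). \tag{C.4}
$$

By (C.3), the logarithm is at most $\log\nu+O_{\mathbb P}(1)$. As $\gamma Q_-\bar k\ge2\log\nu$, we conclude that $\mathbb P(k^*<\bar k)\to1$.

**Step 3: a discrete Volterra equation.** We estimate the contributions of the three terms in (3.1).

For the Brownian term, let $J(s)=N^{-1/2}u_\xi(B(s))$. By Assumption 2.1, this is a normalized sum of i.i.d. centered processes, and $J(0)=0$. On bounded intervals,

$$
\mathbb E|J(s)-J(s')|^4\le3\,\mathbb E|\phi_\xi(B_1(s))-\phi_\xi(B_1(s'))|^4\le C|s-s'|^2.
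$$

Kolmogorov's continuity theorem bounds $\mathbb E\sup_{s\le T'^2}|J(s)|$ uniformly in $N$. Brownian scaling, homogeneity and (C.3) now give

$$
\max_{k\le k^*}|u_\xi(B(s_k))|=O_{\mathbb P}(\eta\sqrt N)=o_{\mathbb P}(1). \tag{C.5}
$$

For the martingale term, $\mathbb E[\|M_{l+1}-M_l\|^2\mid\mathcal F_l]=\mathbb E[c_l^2\mid\mathcal F_l]$. Doob's inequality and (C.3) give

$$
\max_{k\le k^*}\|M_k\|=O_{\mathbb P}(\sqrt\eta)=o_{\mathbb P}(\nu^{-1/2}). \tag{C.6}
$$

For the drift term, let $h_l=(t_{l+1}^2-t_l^2)/t_l=2\Delta_l+\Delta_l^2/t_l$. For $l<k^*$,

$$
\eta\zeta_l^2=\frac{h_l}{\nu t_lQ_l},\qquad \eta\zeta_l^2\|g_l\|=\frac{h_l}{\sqrt{\nu Q_l}},\qquad \sum_{l<k^*}h_l\le2t_{k^*}+X=O_{\mathbb P}(1). \tag{C.7}
$$

Thus $D_k=x^{(k)}-B(s_k)$ satisfies $\|D_k\|=O_{\mathbb P}(\nu^{-1/2})$ for $k\le k^*$.

By (3.2) we also have $\|D_k\|/\sqrt{Ns_k}=O_{\mathbb P}(\sqrt{\bar k/N})=o_{\mathbb P}(1)$. By (4.2) and homogeneity, the function $x\mapsto u_\xi(x)-\nabla u_\xi(x^{(k)})^\top x$ therefore has Lipschitz constant $o_{\mathbb P}(1)\sqrt{Ns_k}$ on the ball of radius $\|D_k\|$ about $x^{(k)}$. Since $\sqrt{Ns_k}\,\|D_k\|=O_{\mathbb P}(1)$, it follows that

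$$
u_\xi(x^{(k)})=u_\xi(B(s_k))+\nabla u_\xi(x^{(k)})^\top D_k+o_{\mathbb P}(1).
$$

Substitute (3.1), and use (C.2) and (C.5)–(C.7). Because $X=o_{\mathbb P}(1)$, we may replace $h_l$ by $2\Delta_l$. The result is

$$
u_\xi(x^{(k)})=-2t_k\sum_{l<k}\Gamma_{t_l/t_k}(\xi,\cdot)\,w(r_l)\,\Delta_l+o_{\mathbb P}(1),\qquad k\le k^*. \tag{C.8}
$$

This holds for the chosen input and for each training input.

**Step 4: comparison with (4.3).** The integrand of (4.3), including the factor $t$, is uniformly continuous on $\{0\le t'\le t\le T'\}$. Since $t_0\to0$ and the mesh is $o_{\mathbb P}(1)$, the values $U_\xi(t_k)$ satisfy (C.8) with $r(t_l)$ in place of $r_l$.

For $l<k^*$, both $r_l$ and $r(t_l)$ have norm at least $\varepsilon/2$, and $w$ is Lipschitz on that set. Therefore

$$
\|r_k-r(t_k)\|\le o_{\mathbb P}(1)+C\sum_{l<k}\|r_l-r(t_l)\|\,\Delta_l .
$$

The discrete Gronwall inequality gives $\max_{k\le k^*}\|r_k-r(t_k)\|=o_{\mathbb P}(1)$. Substituting this into (C.8) gives the corresponding estimate at $\xi$.

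With probability tending to one, we now have the following:

- $k^*<\bar k$ and $\|r_{k^*}\|<R$.
- If $t_{k^*}\ge T$, then $\|r_{k^*}\|=\varepsilon/2+o_{\mathbb P}(1)\le\varepsilon$.
- If $\|r_{k^*}\|>\varepsilon$, then $Q_{k^*}\in[Q_-,Q_+]$ by (C.2).

So the first stopping condition holds at $k^*$, and $k^*=k_\varepsilon$. This proves the second limit in (4.5). It also shows that $\|r(t_{k_\varepsilon})\|\le2\varepsilon$ with probability tending to one, so (4.6) follows from Proposition 4.3.

**Step 5: the number of iterations.** Since $r(0)=-y$ and $\varepsilon<\|y\|$, the value $t_{k^*}$ is bounded away from zero with probability tending to one. By (C.4),

$$
\gamma\sum_{l<k^*}Q_l=(1+o_{\mathbb P}(1))\log\nu.
$$

Let $k'$ be the first index with $t_{k'}\ge1/\log\nu$. Applying (C.4) at $k'$ and $k^*$ gives $\gamma Q_-(k^*-k')=o_{\mathbb P}(\log\nu)$. For $l<k'$, Step 4 gives $r_l=-y+o_{\mathbb P}(1)$, so $Q_l=y^\top Ky+o_{\mathbb P}(1)$. Hence $\gamma k^*\,y^\top Ky=(1+o_{\mathbb P}(1))\log\nu$, which is the first limit in (4.5). ∎

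## Appendix D. Proof of Theorem 5.1

**The limit.** Only $\Gamma^{(1)}$ is nonzero. By (4.4), $U_A^*=\langle A,X\rangle$ for a matrix $X$ that satisfies the constraints and lies in the span of the $A_i$. Thus $X=X^\dagger$. Equation (4.3) becomes $r'=-2tKw(r)$, so $\frac12\|r(t)\|^2=\frac12\|y\|^2-t^2$. This identifies $t^*$.

**General directions.** Since $\nabla\phi_A$ is linear, the expectation in the proof of (4.1) depends only on covariances. The two concentration inequalities in Appendix A hold for sub-Gaussian entries, so Theorem 4.1 remains valid.

Use the natural filtration, and for $l<k^*$ put $e_l=g_l/\|g_l\|$ and $\zeta_l=z_l^\top e_l$. Conditionally on the past, $\zeta_l$ has second moment one and a uniformly bounded fourth moment. Steps 1, 2, 4 and 5 of Appendix C use no other property of $\zeta_l$. It remains to derive (C.8).

Because $u=u_A$ is a quadratic form,

$$
u(x^{(l+1)})-u(x^{(l)})=-\eta\zeta_l^2\,\nabla u(x^{(l)})^\top g_l+c_l\nabla u(x^{(l)})^\top(z_l-\zeta_le_l)+c_l^2\,u(z_l).
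$$

Sum over $l<k\le k^*$, and note that $u(x^{(0)})=O_{\mathbb P}(N^{-1/2})$.

By (C.2), (C.7) and the identity $t_k\Gamma_{t_l/t_k}=t_lK$, the first terms sum to the right side of (C.8).

The second terms are martingale differences, with conditional variance at most $C\|\nabla u(x^{(l)})\|^2\,\mathbb E[c_l^2\mid\mathcal F_l]$. By Step 1, with probability tending to one they are unchanged if multiplied by the indicators of $\|\nabla u(x^{(l)})\|^2\le C\nu$. Doob's inequality and (C.3) then bound their partial sums by $O_{\mathbb P}(\sqrt{\nu\eta})=o_{\mathbb P}(1)$.

Finally, $\mathbb Eu(z_l)^2=N\|A\|_F^2$. By the Cauchy–Schwarz inequality, the third terms have total expected absolute value at most $C\sqrt N\,\mathbb Es_{k^*}=O(\eta\sqrt N)=o(1)$. This proves (C.8). ∎

## References

1. Y. Avidan, Q. Li, and H. Sompolinsky, *Connecting NTK and NNGP: a unified theoretical framework for wide neural network learning dynamics*, arXiv:2309.04522.
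2. A. G. Baydin, B. A. Pearlmutter, D. Syme, F. Wood, and P. Torr, *Gradients without backpropagation*, arXiv:2202.08587.
3. P. J. Bickel, G. Kur, and B. Nadler, *Projection pursuit in high dimensions*, Proc. Natl. Acad. Sci. USA, 115 (2018).
4. Z. Chen, Y. Cao, Q. Gu, and T. Zhang, *A generalized neural tangent kernel analysis for two-layer neural networks*, NeurIPS, 2020.
5. L. Chizat, E. Oyallon, and F. Bach, *On lazy training in differentiable programming*, NeurIPS, 2019.
6. S. S. Du, X. Zhai, B. Póczos, and A. Singh, *Gradient descent provably optimizes over-parameterized neural networks*, ICLR, 2019.
7. B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, *Linearized two-layers neural networks in high dimension*, Ann. Statist., 49 (2021).
8. S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, and N. Srebro, *Implicit regularization in matrix factorization*, NeurIPS, 2017.
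9. J. Z. HaoChen, C. Wei, J. D. Lee, and T. Ma, *Shape matters: understanding the implicit bias of the noise covariance*, COLT, 2021.
10. N. Hiratani, Y. Mehta, T. Lillicrap, and P. E. Latham, *On the stability and scalability of node perturbation learning*, NeurIPS, 2022.
11. A. Jacot, F. Gabriel, and C. Hongler, *Neural tangent kernel: convergence and generalization in neural networks*, NeurIPS, 2018.
12. P. Kamath, O. Montasser, and N. Srebro, *Approximate is good enough: probabilistic variants of dimensional and margin complexity*, COLT, 2020.
13. S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora, *Fine-tuning language models with just forward passes*, NeurIPS, 2023.
14. S. Mei, A. Montanari, and P.-M. Nguyen, *A mean field view of the landscape of two-layer neural networks*, Proc. Natl. Acad. Sci. USA, 115 (2018).
15. K. Shukla and Y. Shin, *Randomized forward mode of automatic differentiation for optimization algorithms*, arXiv:2310.14168.
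16. M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, and S. Oh, *Zeroth-order optimization at the edge of stability*, arXiv:2604.14669.
17. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
18. B. Woodworth et al., *Kernel and rich regimes in overparametrized models*, COLT, 2020.
19. L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, M. Muehlebach, and N. He, *Zeroth-order optimization finds flat minima*, NeurIPS, 2025.
20. P. Züge, C. Klos, and R.-M. Memmesheimer, *Weight versus node perturbation learning in temporally extended tasks: weight perturbation often performs similarly or better*, Phys. Rev. X, 13 (2023).
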